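\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{A short proof of the asymptotic scaling of higher-order spacing ratios\\ in Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Gaussian ensemble of dimension $2k+1$ and Dyson index $\beta$, the density of the $k$-th order spacing ratio behaves as $r^{\beta'}$ for $r\to0$ and as $r^{-2-\beta'}$ for $r\to\infty$, where $\beta'=\beta k(k+1)/2+k-1$. We give a short proof of this result of Bhosale, using one change of variables, dominated convergence and a reflection. The proof covers every real $\beta\geq0$ and shows that the leading coefficient is finite and positive.
\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory describes the spectral fluctuations of many complex quantum systems, from heavy nuclei to chaotic billiards and spin chains \cite{Mehta,Forrester,BGS}. Its basic models are the Gaussian orthogonal, unitary and symplectic ensembles, with Dyson indices $\beta=1$, $2$ and $4$. Given ordered levels $E_1<E_2<\cdots$, one traditionally compares the spacings $s_i=E_{i+1}-E_i$ with those of these ensembles. This requires unfolding, and hence an estimate of the density of states.

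Oganesyan and Huse avoided unfolding by taking ratios of consecutive spacings \cite{OH}. For $3\times3$ Gaussian matrices, Atas \emph{et al.} \cite{Atas1} found that $r=s_2/s_1$ has the density
\begin{equation}\label{eq:surmise}
P(r,\beta)\propto\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}},
\end{equation}
which behaves as $r^\beta$ for small $r$ and as $r^{-2-\beta}$ for large $r$.

Correlations over a longer range are measured by the non-overlapping ratios of order $k$,
\begin{equation}\label{eq:ratio}
r_i^{(k)}=\frac{E_{i+2k}-E_{i+k}}{E_{i+k}-E_i}.
\end{equation}
Numerical work \cite{Tekur,Wishart,RaoChen} shows that their density is well fitted by $P(r,\beta')$, where
\begin{equation}\label{eq:index}
\beta'=\frac{k(k+1)}{2}\,\beta+k-1.
\end{equation}
Bhosale \cite{Bhosale} derived the two power laws predicted by this fit for the Wigner-like surmise, that is, for Gaussian matrices of dimension $N=2k+1$. We prove his result in the following form.

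\medskip
\noindent\textbf{Theorem.} \emph{Let $k\geq1$ be an integer and let $\beta\geq0$ be real. In the Gaussian ensemble of Eq.~(\ref{eq:jpdf}) with $N=2k+1$, the ratio $r_1^{(k)}$ has a continuous density $P^k(r,\beta)$ on $(0,\infty)$, and there is a constant $0<C<\infty$ such that}
\begin{equation}\label{eq:main}
P^k(r,\beta)\sim C\,r^{\beta'}\quad(r\to0),\qquad\quad
P^k(r,\beta)\sim C\,r^{-2-\beta'}\quad(r\to\infty).
\end{equation}
Here $\sim$ means that the quotient of the two sides tends to $1$.
\medskip

The derivation in Ref.~\cite{Bhosale} works with an integral over the spacings whose domain depends on $r$. It rewrites the Gaussian exponent as a quadratic form in the spacings, expands the integrand by the binomial theorem (for integer $\beta$) and by Taylor series, and counts the powers of $r$ term by term. We instead use coordinates in which the domain is fixed and $r^{\beta'}$ is an exact factor. Nothing has to be expanded. The remaining integrand is positive, so the leading coefficient cannot vanish by cancellation.

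The index (\ref{eq:index}) appeared earlier for higher-order \emph{spacings} \cite{AbulMagd}, and rescaling is a known tool there. Rao \cite{Rao} obtained the index from the homogeneity of the Vandermonde product in spherical coordinates, and Shir \emph{et al.} \cite{Shir} divide $k$ consecutive spacings by their sum. For ratios, Atas \emph{et al.} \cite{Atas2} measure the levels in units of the first spacing. Our substitution combines these ideas. The reflection that gives the limit $r\to\infty$ is taken from Refs.~\cite{Atas1,Bhosale}.

Section~\ref{sec:two} illustrates the substitution for $k=2$. The whole proof is in Secs.~\ref{sec:general} and \ref{sec:infinity}, which treat $r\to0$ and $r\to\infty$. The same substitution is then applied to uncorrelated spectra in Sec.~\ref{sec:poisson}, and to any fixed $N\geq2k+1$ and a class of bounded weights in Sec.~\ref{sec:larger}. Section~\ref{sec:summary} concludes.

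\section{Results: $k=2$ case}\label{sec:two}

The ordered eigenvalues $E_1<\cdots<E_N$ of the Gaussian ensemble have the joint density \cite{Mehta,Forrester}
\begin{equation}\label{eq:jpdf}
f(E)=\frac1Z\,\Delta(E)^\beta\,e^{-A|E|^2},\qquad
\Delta(E)=\prod_{1\leq i<j\leq N}(E_j-E_i),
\end{equation}
where $A>0$, $|E|^2=\sum_iE_i^2$, and $Z$ is the normalization. We take this as the definition of the ensemble for all $\beta\geq0$.

For $k=2$ there are five levels. Keep $E_1,E_2,E_3$, put $s=E_3-E_1$, and write
\[
E_4=E_3+rsu,\qquad E_5=E_3+rs,\qquad 0<u<1.
\]
Then $r$ is the spacing ratio, and
\[
dE_4\,dE_5=rs^2\,du\,dr,\qquad (E_4-E_3)(E_5-E_4)(E_5-E_3)=r^3s^3u(1-u).
\]
These two expressions supply the factor $r^{3\beta+1}=r^{\beta'}$. Each of the other seven differences in $\Delta$ involves $E_1$ or $E_2$, and stays positive at $r=0$. The next section gives the complete argument for every $k$.

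\section{Results: General $k$ case}\label{sec:general}

Let $N=2k+1$. Keep the lower levels $y=(E_1,\ldots,E_{k+1})$, put $s=E_{k+1}-E_1$, and write the upper levels as
\begin{equation}\label{eq:sub}
E_{k+1+j}=E_{k+1}+rs\,u_j,\qquad 0=u_0<u_1<\cdots<u_k=1.
\end{equation}
Then $r=r_1^{(k)}$. The new variables are $r>0$, $y$ and $u=(u_1,\ldots,u_{k-1})$, with $u$ absent if $k=1$. The pair $(y,u)$ ranges over the set
\[
\Omega=\{E_1<\cdots<E_{k+1}\}\times\{0<u_1<\cdots<u_{k-1}<1\},
\]
which does not depend on $r$. For fixed $y$, the Jacobian matrix of $(u,r)\mapsto(E_{k+2},\ldots,E_N)$ is triangular, with diagonal $rs,\ldots,rs,s$. Hence
\begin{equation}\label{eq:jac}
dE=r^{k-1}s^k\,dy\,du\,dr.
\end{equation}
Each of the $k(k+1)/2$ differences among $E_{k+1},\ldots,E_N$ contains a factor $r$, so
\begin{equation}\label{eq:D}
\Delta(E)=r^{k(k+1)/2}D,\qquad
D=\prod_{0\leq a<b\leq k}s\,(u_b-u_a)\;\prod_{i=1}^{k}\prod_{j=i+1}^{N}(E_j-E_i).
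\end{equation}
Insert Eqs.~(\ref{eq:jac}) and (\ref{eq:D}) into $f(E)\,dE$ and integrate over $\Omega$. This gives the exact formula
\begin{equation}\label{eq:exact}
P^k(r,\beta)=r^{\beta'}F(r),\qquad
F(r)=\frac1Z\int_\Omega s^k\,D^\beta\,e^{-A|E|^2}\,dy\,du,
\end{equation}
where $E$ depends on $(r,y,u)$ through Eq.~(\ref{eq:sub}).

The integrand of $F$ is also defined at $r=0$. Fix $R>0$ and let $0\leq r\leq R$. All $k(2k+1)$ factors of $D$ lie in the interval $(0,(1+R)s]$, because
\[
0<s\,(u_b-u_a)\leq s,\qquad\quad
0<E_{i+1}-E_i\leq E_j-E_i\leq(1+r)s\quad(i\leq k,\ j>i).
\]
The integrand is therefore continuous in $r$. Since $|E|\geq|y|$, it satisfies
\begin{equation}\label{eq:bound}
0<s^k\,D^\beta\,e^{-A|E|^2}\leq s^k\,[(1+R)s]^{\beta k(2k+1)}\,e^{-A|y|^2}.
\end{equation}
The right side is independent of $r$. It is integrable over $\Omega$, because $s\leq2|y|$ and $u$ is bounded. By dominated convergence, $F$ is finite and continuous on $[0,\infty)$. By the strict inequality in Eq.~(\ref{eq:bound}), $F(0)>0$. Equation~(\ref{eq:exact}) now gives the continuity of the density and the first limit in Eq.~(\ref{eq:main}), with $C=F(0)$.

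\section{Case of $r\to\infty$}\label{sec:infinity}

The reflection $(E_1,\ldots,E_N)\mapsto(-E_N,\ldots,-E_1)$ preserves the distribution (\ref{eq:jpdf}) and exchanges the numerator and denominator of $r_1^{(k)}$. The ratio and its reciprocal thus have the same continuous density, so
\begin{equation}\label{eq:dual}
P^k(r,\beta)=r^{-2}P^k(1/r,\beta)=r^{-2-\beta'}F(1/r).
\end{equation}
As $r\to\infty$, $F(1/r)\to F(0)=C$. This completes the proof of the theorem. \hfill$\square$

\section{Case of uncorrelated spectra}\label{sec:poisson}

The theorem includes $\beta=0$, where the levels are ordered independent Gaussian variables and the two exponents are $k-1$ and $-k-1$.

For a Poisson spectrum the substitution gives the whole density. Set $E_1=0$ and let the $2k$ spacings be independent exponential variables of mean one. The joint density of $E_2,\ldots,E_{2k+1}$ is then $e^{-(1+r)s}$. The integral over $E_2,\ldots,E_k$ gives $s^{k-1}/(k-1)!$, and the integral over $u$ gives $1/(k-1)!$. With the Jacobian (\ref{eq:jac}),
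\[
P^k_{\rm P}(r)=\frac{r^{k-1}}{[(k-1)!]^2}\int_0^\infty s^{2k-1}e^{-(1+r)s}\,ds
=\frac{(2k-1)!}{[(k-1)!]^2}\,\frac{r^{k-1}}{(1+r)^{2k}}.
\]
This recovers the known formula \cite{TekurSanthanam}, which has the same two exponents.

\section{Case of larger matrices and other weights}\label{sec:larger}

This extension is not needed for the theorem. Fix $k\geq1$, $\beta\geq0$, $N\geq2k+1$ and a position $1\leq i\leq N-2k$. In Eq.~(\ref{eq:jpdf}), replace $e^{-A|E|^2}$ by $\prod_l w(E_l)$. Assume that $w\geq0$ is bounded, is continuous except at finitely many points, has positive integral, and has finite moments of all orders. We show that \emph{$r_i^{(k)}$ has a continuous density satisfying Eq.~(\ref{eq:main}), except that the two finite positive constants may differ.}

Put $m=i+k$ and $s=E_m-E_i$. Write $E_{m+j}=E_m+rs\,u_j$ for $1\leq j\leq k$, and let $y$ list the other $N-k$ levels in increasing order. The Jacobian is again (\ref{eq:jac}). Also $\Delta=r^{k(k+1)/2}D$, where $D$ is obtained from $\Delta$ by replacing each $E_{m+b}-E_{m+a}$, $0\leq a<b\leq k$, with $s(u_b-u_a)$. The density is thus $r^{\beta'}F(r)$, with
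\[
F(r)=\frac1Z\int\chi\,s^k\,|D|^\beta\prod_{l=1}^Nw(E_l)\,dy\,du .
\]
The integral is over ordered $y$ and $u$. The factor $\chi$ is the indicator of the one remaining constraint $E_m+rs<E_{m+k+1}$, and $\chi=1$ if $m+k=N$.

Let $L=\max y-\min y$. For $0\leq r\leq R$, every factor of $D$ has modulus at most $(1+R)L$. The integrand is therefore bounded by the integrable function
\[
L^k\,[(1+R)L]^{\beta N(N-1)/2}\,(\sup w)^k\prod_{l=1}^{N-k}w(y_l).
\]
At a given $r\geq0$, the integrand is continuous in $r$ unless $E_{m+k}=E_{m+k+1}$ or one of $E_{m+1},\ldots,E_{m+k}$ is a discontinuity point of $w$. For each $u$, these exceptions confine $y$ to finitely many hyperplanes. So $F$ is finite and continuous on $[0,\infty)$ by dominated convergence. At $r=0$ we have $\chi=1$ and $D>0$, and the integrand is positive whenever all $w(y_l)>0$. This is a set of positive measure, so $F(0)>0$. The small-$r$ law follows.

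The reflection of Sec.~\ref{sec:infinity} turns $1/r_i^{(k)}$ into the ratio at position $N+1-2k-i$ for the weight $w(-x)$. This weight satisfies the same assumptions, so its small-$r$ law gives the large-$r$ law for $r_i^{(k)}$, as in Eq.~(\ref{eq:dual}). \hfill$\square$

\medskip
The assumptions hold for the Gaussian weight, and for the Laguerre and Jacobi weights with non-negative exponents. For $k=1$, Ref.~\cite{Atas2} suggested from small-$N$ calculations that the exponents do not depend on $N$ or on the weight.

\section{Summary and conclusions}\label{sec:summary}

A small $k$-th order ratio means that $k+1$ levels nearly coincide on the scale of the preceding $k$ spacings. Their $k(k+1)/2$ pairs each contribute a factor $r^\beta$, and their $k-1$ interior levels each contribute a factor $r$. The substitution (\ref{eq:sub}) turns this count into an identity, and the single bound (\ref{eq:bound}) controls what remains. Together with the reflection, this proves the result of Ref.~\cite{Bhosale} for all $k\geq1$ and all real $\beta\geq0$.

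Our random matrix results concern the limits $r\to0$ and $r\to\infty$ at fixed $N$. We do not claim that $P^k(r,\beta)$ equals $P(r,\beta')$, nor that the limits are uniform as $N\to\infty$.

\begin{thebibliography}{99}

\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).

\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, Princeton, 2010).

\bibitem{BGS} O. Bohigas, M.-J. Giannoni, and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).

\bibitem{OH} V. Oganesyan and D. A. Huse, Phys. Rev. B \textbf{75}, 155111 (2007).

\bibitem{Atas1} Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. \textbf{110}, 084101 (2013); arXiv:1212.5611.

\bibitem{Tekur} S. H. Tekur, U. T. Bhosale, and M. S. Santhanam, Phys. Rev. B \textbf{98}, 104305 (2018); arXiv:1806.05958.

\bibitem{Wishart} U. T. Bhosale, S. H. Tekur, and M. S. Santhanam, Phys. Rev. E \textbf{98}, 052133 (2018).

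\bibitem{RaoChen} W.-J. Rao and M. N. Chen, \emph{Scaling of the reduced energy spectrum of random matrix ensemble}, Eur. Phys. J. Plus (2021); arXiv:2006.07774.

\bibitem{Bhosale} U. T. Bhosale, \emph{Universal scaling of higher-order spacing ratios in Gaussian random matrices}, arXiv:2207.02140 (2022).

\bibitem{AbulMagd} A. Y. Abul-Magd and M. H. Simbel, Phys. Rev. E \textbf{60}, 5371 (1999).

\bibitem{Rao} W.-J. Rao, Phys. Rev. B \textbf{102}, 054202 (2020); arXiv:2005.08721.

\bibitem{Shir} R. Shir, P. Martinez-Azcona, and A. Chenu, \emph{Surmise for random matrices' level spacing distributions beyond nearest-neighbors}, arXiv:2504.20134 (2025).

\bibitem{Atas2} Y. Y. Atas, E. Bogomolny, O. Giraud, P. Vivo, and E. Vivo, J. Phys. A: Math. Theor. \textbf{46}, 355204 (2013); arXiv:1305.7156.

\bibitem{TekurSanthanam} S. H. Tekur and M. S. Santhanam, Phys. Rev. Research \textbf{2}, 032063(R) (2020).

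\end{thebibliography}

\end{document}
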